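# A short proof of the estimation guarantee for individualized treatment rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualized treatment rules (ITRs) can be learned by minimizing a weighted convex loss over an $L_1$-ball with projected gradient descent. Lee, Huling and Chen showed that the computed coefficients have error of order $\sqrt{(p/n)\log\varepsilon^{-1}}/\mu$, plus a ridge bias, where $\mu$ measures the population curvature. Their argument uses a third-order likelihood expansion, the Berry–Esseen theorem, and a uniform concentration inequality built on a covering net. We give a short, self-contained proof that needs none of these. Once the covariates and treatments are fixed, the score has Gaussian tails for any weights, and Chebyshev's inequality handles the remaining randomness. The proof covers both outcome types and both stepsize schedules. It gives explicit constants and lowers the coefficient of the bias from 8 to 2.

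## 1 Introduction

Patients with the same diagnosis may benefit from different treatments. An *individualized treatment rule* (ITR) uses their covariates to decide among the options [13]. With several treatments, *angle-based direct learning* (AD-Learning) [12] turns the search for a linear rule into a weighted regression, with weights chosen to adjust for confounding.

Lee, Huling and Chen [7] fit this regression by *projected gradient descent* (PGD) under an $L_1$ constraint. Their main result, Theorem 3.5 of [7], bounds the distance from the computed coefficients to the true ones. It assumes only three moments of the weighted score, yet the bound has the Gaussian factor $\sqrt{\log\varepsilon^{-1}}$ once $n$ is of order $\varepsilon^{-2}$. They obtain this factor by normal approximation.

Our proof rests on one observation: *heavy tails can enter the score only through the weights, and the weights are constants once we condition on the design.* The conditional score is therefore sub-Gaussian at every sample size. Its scale is an average of nonnegative scalars, which needs to be controlled only up to a factor of two.

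**Related Work.** The only earlier proof of the theorem that we know is in [7, Appendices E–H]. Following Fan and Li [2], it shows that the objective exceeds its value at the truth on a whole sphere around that point. The Berry–Esseen theorem bounds the linear Taylor term, McDiarmid's inequality and a net bound the quadratic term, and a smallness condition handles the remainder. Diminishing stepsizes get a separate analysis by co-coercivity.

The closest precedent for our argument is Li, Hsieh, Zerbib and Cevher [8, Section 3.1], who bound the error of a constrained estimator by the gradient at the truth divided by the curvature. Reductions of this kind are standard; see [1] for logistic regression. Fixed-design prediction bounds for generalized linear models appear in [10], and $O_{\mathbb P}(n^{-1/2})$ rates for a private two-stage weighted estimator appear in [6]. One could combine the inequality of [8] with a Hilbert-space Fuk–Nagaev inequality, the tool used for heavy-tailed regression in [9]. Conditioning makes that tool unnecessary as well.

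The individual devices below are classical. The contraction argument for gradient steps can be found in [11] and is used for constant stepsizes in [7, Lemma E.2]. The auxiliary Gaussian vector in Lemma B.1 is taken from Hsu, Kakade and Zhang [4], and the Bernoulli estimate there is Hoeffding's [3]. Our contribution is to show that these few steps give the entire theorem. We prove each of them.

**Contributions.**

- **An Elementary Proof**: The probabilistic part consists of one Gaussian integral and two applications of Chebyshev's inequality. A single averaged-Hessian identity controls the minimizer and both stepsize schedules.
- **Explicit Statistical Guarantees**: All constants are given, and the leading one does not depend on the confidence level (Theorem 3.5).
- **Data-Driven Weights**: The same argument gives a conditional bound for weights computed from the whole design (Corollary 3.6).

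## 2 Methods for ITR Estimation

### 2.1 Model Setup

**Generative Models.** The data $(\mathbf x_i,a_i,y_i)_{i=1}^n$ are i.i.d., with $\mathbf x_i\in\mathbb R^p$ and $a_i\in\{1,\dots,K\}$. Treatment $a$ is coded by a simplex vertex $\mathbf u_a\in\mathbb R^{K-1}$ of unit length. We identify $\mathbf B\in\mathbb R^{p\times(K-1)}$ with its vectorization and write $\|\cdot\|$ for the Euclidean or Frobenius norm. With $\boldsymbol\phi_i:=\mathbf u_{a_i}\otimes\mathbf x_i$,

$$\langle\boldsymbol\phi_i,\mathbf B\rangle=\mathbf u_{a_i}^T\mathbf B^T\mathbf x_i,\qquad \|\boldsymbol\phi_i\|=\|\mathbf x_i\|.$$

The true parameter $\mathbf B_\star$ is any point of $\mathcal B:=\{\mathbf B:\|\mathbf B\|_1\le\lambda_1\}$, possibly on the boundary. Here $\|\cdot\|_1$ is the entrywise norm. We take $\lambda_1>0$, since otherwise there is nothing to estimate. Put $z_i:=\langle\boldsymbol\phi_i,\mathbf B_\star\rangle$. The table gives the two models of [7], where $\sigma>0$, and the notation that lets us treat them together.

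| Outcome | Law of $y_i$ given $(\mathbf x_i,a_i)$ | $\tilde y_i$ | $b(z)$ | $s$ |
|---|---|---|---|---|
| Continuous | $N\big(\frac{K-1}{K}z_i,\sigma^2\big)$ | $\frac{K}{K-1}y_i$ | $z^2/2$ | $\frac{K}{K-1}\sigma$ |
| Binary | $\mathrm{Ber}\big(e^{z_i}/(1+e^{z_i})\big)$ | $y_i$ | $\log(1+e^z)$ | $1/2$ |

We call $\mathcal D:=(\mathbf x_i,a_i)_{i=1}^n$ the *design*. Given $\mathcal D$, the residuals $r_i:=\tilde y_i-b'(z_i)$ are independent and centered.

### 2.2 Estimation Framework

**Weighted Convex Optimization.** Let $w_i=w(a_i,\mathbf x_i)$ for a fixed function $w\ge0$. We impose no normalization; weights rescaled to sum to $n$ are treated in Appendix D. Up to a term free of $\mathbf B$, the objective of [7] is

$$\mathcal L(\mathbf B):=\frac1n\sum_{i=1}^n w_i\big\{b(\langle\boldsymbol\phi_i,\mathbf B\rangle)-\tilde y_i\langle\boldsymbol\phi_i,\mathbf B\rangle\big\}+\frac{\lambda_2}{2}\|\mathbf B\|^2,\qquad\lambda_2\ge0.$$

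Let $\widehat{\mathbf B}$ minimize $\mathcal L$ over $\mathcal B$. From any starting point $\mathbf B_0$, PGD computes

$$\mathbf B_t=\Pi_{\mathcal B}\big(\mathbf B_{t-1}-\eta_t\nabla\mathcal L(\mathbf B_{t-1})\big),$$

where $\Pi_{\mathcal B}$ is the Euclidean projection and $\eta_t>0$ is the stepsize.

**Score and Weighted Design Matrix.** Define

$$\mathbf g:=\frac1n\sum_{i=1}^n w_ir_i\boldsymbol\phi_i,\qquad\boldsymbol\Psi:=\frac1n\sum_{i=1}^n w_i\boldsymbol\phi_i\boldsymbol\phi_i^T.$$

Differentiation gives

$$\nabla\mathcal L(\mathbf B_\star)=\lambda_2\mathbf B_\star-\mathbf g,\qquad\nabla^2\mathcal L(\mathbf B)=\frac1n\sum_{i=1}^n w_i\,b''(\langle\boldsymbol\phi_i,\mathbf B\rangle)\,\boldsymbol\phi_i\boldsymbol\phi_i^T+\lambda_2\mathbf I.\tag{1}$$

## 3 Statement of results

Items 3.1–3.5 are numbered to match their counterparts in [7]. Conditions on the sample are understood to hold almost surely.

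### 3.1 Computational Guarantees

**Assumption 3.1** (Spectrum of the design). For constants $0\le\lambda^-\le\lambda^+$, we have $\lambda^-\mathbf I\preceq\boldsymbol\Psi\preceq\lambda^+\mathbf I$.

**Assumption 3.2** (Bounded activation). For a constant $M$, we have $\|\mathbf B^T\mathbf x_i\|\le M$ for every $\mathbf B\in\mathcal B$ and every $i$.

Under Assumption 3.2 there are constants with

$$0<\alpha^-\le b''(\langle\boldsymbol\phi_i,\mathbf B\rangle)\le\alpha^+\le1\qquad(\mathbf B\in\mathcal B).$$

For continuous outcomes, $\alpha^\pm=1$. Taking $\mathbf B$ with a single nonzero entry, equal to $\lambda_1$, bounds each coordinate of $\mathbf x_i$ by $R:=M/\lambda_1$. Hence

$$\|\mathbf x_i\|^2\le pR^2.\tag{2}$$

Write $\mu_0:=\alpha^-\lambda^-+\lambda_2$ and $L:=\alpha^+\lambda^++\lambda_2$.

**Theorem 3.3** (Deterministic error bounds). *Suppose Assumptions 3.1 and 3.2 hold, and let $0<m\le\alpha^-\lambda_{\min}(\boldsymbol\Psi)+\lambda_2$. Then the following hold for all $T\ge1$.*

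**(i)** *(Optimization landscape) On $\mathcal B$ we have $m\mathbf I\preceq\nabla^2\mathcal L\preceq L\mathbf I$, and*

$$\|\widehat{\mathbf B}-\mathbf B_\star\|\le\frac{\|\mathbf g\|+\lambda_2\|\mathbf B_\star\|}{m}.$$

**(ii)** *(Fixed stepsize) If $\eta_t\equiv\eta<2/L$, then $\rho:=\max\{1-\eta m,\ \eta L-1\}$ lies in $[0,1)$, and*

$$\|\mathbf B_T-\widehat{\mathbf B}\|\le2\lambda_1\rho^{T-1}.$$

**(iii)** *(Diminishing stepsize) If $\eta_t=\beta/(\gamma+t)$ with $\beta,\gamma>0$, then*

$$\|\mathbf B_T-\widehat{\mathbf B}\|\le2\lambda_1\left(\frac{\gamma+\beta L+2}{\gamma+T+1}\right)^{\beta m}.$$

### 3.2 Statistical Guarantees

**Assumption 3.4** (Third moment of the score). $\mathbb E\|w_1r_1\boldsymbol\phi_1\|^3\le D_1<\infty$.

The corresponding assumption in [7] also bounds the coordinate variances from below and restricts the skewness of the weights. Theorem 3.5 below needs neither condition.

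The conditional variance of $r_1$ is at least $v$, where $v=s^2$ for continuous outcomes and $v=\alpha^-$ for binary outcomes. Jensen's inequality gives $\mathbb E[|r_1|^3\mid\mathcal D]\ge v^{3/2}$, so $\mathbb E[w_1^3\|\mathbf x_1\|^3]\le D_1v^{-3/2}$. We may therefore fix $\tau>0$ with

$$\mathbb E\big[w_1^3\|\mathbf x_1\|^3\big]\le(\tau\sqrt p)^3.\tag{3}$$

The choice $\tau=D_1^{1/3}/\sqrt{pv}$ always works. By (2), so does $\tau=R(\mathbb Ew_1^3)^{1/3}$ when it is finite.

**Theorem 3.5** (Statistical estimation guarantee). *Suppose Assumptions 3.1, 3.2 and 3.4 hold, and that*

$$\mu:=\alpha^-\lambda_{\min}(\mathbb E\boldsymbol\Psi)+\lambda_2>0.$$

*Fix $\varepsilon\in(0,1)$. Set $m:=\max\{\mu_0,\mu/2\}$ and $Q:=\max\{1,\ 2\lambda_1\mu\sqrt{n/p}/(s\tau)\}$, and let $\rho$ be as in Theorem 3.3. With probability at least $1-\varepsilon$,*

$$\|\mathbf B_T-\mathbf B_\star\|\le\frac{7s\tau\sqrt{(p/n)\log(5/\varepsilon)}}{\mu}+\frac{2\lambda_2\|\mathbf B_\star\|}{\mu},\tag{4}$$

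*provided that the following two conditions hold.*

**(i)** *(Sample complexity) $n\ge C_1\varepsilon^{-2}$, where $C_1:=\max\{18,\ 12(pR\tau/\mu)^2\}$.*

**(ii)** *(Computational complexity) Either*

- *$\eta_t\equiv\eta<2/L$ and $T\ge1+(1-\rho)^{-1}\log Q$, or*
- *$\eta_t=\beta/(\gamma+t)$ and $T\ge(\gamma+\beta L+2)\,Q^{1/(\beta m)}$.*

This contains each assertion of [7, Theorem 3.5].

- **Error bound.** The bound there is $C(\varepsilon)\sqrt{(p/n)\log\varepsilon^{-1}}/\mu+8\lambda_2\|\mathbf B_\star\|/\mu$, with the same $\mu$. It follows from (4) with $C(\varepsilon)=7s\tau\sqrt{\log(5/\varepsilon)/\log(1/\varepsilon)}$. This constant is at most $13s\tau$ for all $\varepsilon\le1/2$.
- **Sample size.** The condition there is $N_w\ge C_1\varepsilon^{-2}$, where $N_w:=(\sum_iw_i^2)^3/(\sum_iw_i^3)^2$. Hölder's inequality gives $N_w\le n$, so it implies (i).
- **Iterations.** For a fixed stepsize, (ii) gives $T=O(\log n)$. The diminishing stepsizes of [7, Theorem E.1] satisfy $\beta>(\mu_0+L)/(2\mu_0L)$, so $\beta m>1/2$ and $T=O(n)$ suffices. We read the count printed there as "$O(n^{-1})$" as a misprint for $O(n)$, which is what its $O(1/T)$ bound on the squared error yields.
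- **Consistency.** If $\lambda_2\|\mathbf B_\star\|=O(n^{-1/2})$, the right side of (4) is $O(n^{-1/2}/\mu)$. This is $\sqrt n$-consistency when $\mu$ stays bounded away from zero, as is implicit in [7].

The proof splits $\mathbf B_T-\mathbf B_\star$ at $\widehat{\mathbf B}$, as in [7]. By Theorem 3.3, it then suffices to bound $\|\mathbf g\|$ and $\|\boldsymbol\Psi-\mathbb E\boldsymbol\Psi\|$. Neither involves a variable parameter $\mathbf B$, so no uniform concentration is needed.

Conditioning also accommodates dependent weights, such as energy balancing weights [5].

**Corollary 3.6** (Data-driven weights). *Let $w_1,\dots,w_n\ge0$ be any measurable functions of $\mathcal D$ with sum $n$. Suppose Assumption 3.2 holds and $\widehat\mu:=\alpha^-\lambda_{\min}(\boldsymbol\Psi)+\lambda_2>0$. For every $n$, with conditional probability at least $1-\varepsilon$ given $\mathcal D$,*

$$\|\widehat{\mathbf B}-\mathbf B_\star\|\le\frac{2sR\sqrt{(p/N_w)\log(2/\varepsilon)}+\lambda_2\|\mathbf B_\star\|}{\widehat\mu}.$$

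## 4 Discussion and Limitations

The proof separates the roles of the hypotheses. The outcome model supplies the factor $\sqrt{\log(5/\varepsilon)}$. The third moment controls the conditional scale of the score, and this is the only step that uses $n\gtrsim\varepsilon^{-2}$. The curvature step needs only $n\gtrsim\varepsilon^{-1}$.

As in [7], the outcome model must be correctly specified, and the weights may not depend on the outcomes. The bound does not exploit sparsity. Our argument uses the Gaussian or Bernoulli form of the outcomes, so it does not reprove the auxiliary result on general likelihoods in [7, Theorem G.1]. Corollary 3.6 is stated with the empirical curvature, and a population version would require information about the balancing method.

## References

[1] Hugo Chardon, Matthieu Lerasle, and Jaouad Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

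[2] Jianqing Fan and Runze Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96(456):1348–1360, 2001.

[3] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[4] Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17, 2012. arXiv:1110.2842.

[5] Jared D. Huling and Simon Mak. Energy balancing of covariate distributions. *Journal of Causal Inference*, 12(1):20220029, 2024.

[6] Joowon Lee and Guanhua Chen. Differentially private two-stage empirical risk minimization with applications to individualized treatment rule. arXiv:2602.12604, 2026.

[7] Joowon Lee, Jared D. Huling, and Guanhua Chen. An effective framework for estimating individualized treatment rules. *Advances in Neural Information Processing Systems*, 37, 2024.

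[8] Yen-Huan Li, Ya-Ping Hsieh, Nissim Zerbib, and Volkan Cevher. A geometric view on constrained M-estimators. arXiv:1506.08163, 2015.

[9] Mattes Mollenhauer, Nicole Mücke, Dimitri Meunier, and Arthur Gretton. Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214, 2025.

[10] Seunghoon Paik, Kangjie Zhou, Matus Telgarsky, and Ryan J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.

[11] Boris T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[12] Zhengling Qi, Dacheng Liu, Haoda Fu, and Yufeng Liu. Multi-armed angle-based direct learning for estimating optimal individualized treatment rules with various outcomes. *Journal of the American Statistical Association*, 115(530):678–691, 2020.

[13] Min Qian and Susan A. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39(2):1180–1210, 2011.

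## A Convergence analysis of PGD

***Proof of Theorem 3.3.*** By (1), on $\mathcal B$ the Hessian lies between $\alpha^-\boldsymbol\Psi+\lambda_2\mathbf I$ and $\alpha^+\boldsymbol\Psi+\lambda_2\mathbf I$, and hence between $m\mathbf I$ and $L\mathbf I$. Averaging it along the segment from $\widehat{\mathbf B}$ to any $\mathbf B\in\mathcal B$ gives a symmetric matrix $\mathbf H$ with

$$\nabla\mathcal L(\mathbf B)-\nabla\mathcal L(\widehat{\mathbf B})=\mathbf H(\mathbf B-\widehat{\mathbf B}),\qquad m\mathbf I\preceq\mathbf H\preceq L\mathbf I.\tag{5}$$

Since $\widehat{\mathbf B}$ is a minimizer,

$$\langle\nabla\mathcal L(\widehat{\mathbf B}),\mathbf B-\widehat{\mathbf B}\rangle\ge0\qquad(\mathbf B\in\mathcal B).\tag{6}$$

Taking $\mathbf B=\mathbf B_\star$ in (5) and (6) yields

$$m\|\mathbf B_\star-\widehat{\mathbf B}\|^2\le\langle\nabla\mathcal L(\mathbf B_\star),\mathbf B_\star-\widehat{\mathbf B}\rangle.$$

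Cauchy–Schwarz and (1) give **(i)**.

Let $e_t:=\|\mathbf B_t-\widehat{\mathbf B}\|$. For $t\ge1$ both points lie in $\mathcal B$, so $e_t\le2\lambda_1$. Condition (6) says that $\widehat{\mathbf B}$ is fixed by every PGD step. The projection is nonexpansive, so (5) with $\mathbf B=\mathbf B_{t-1}$ gives

$$e_t\le\|(\mathbf I-\eta_t\mathbf H)(\mathbf B_{t-1}-\widehat{\mathbf B})\|\le\max\{1-\eta_tm,\ \eta_tL-1\}\,e_{t-1}\qquad(t\ge2).$$

This proves **(ii)**.

For **(iii)**, let $t_0:=\lceil\beta L\rceil$. If $t>t_0$, then $\eta_tL\le1$, and the factor above is

$$1-\frac{\beta m}{\gamma+t}\le\exp\Big(-\frac{\beta m}{\gamma+t}\Big)\le\Big(\frac{\gamma+t}{\gamma+t+1}\Big)^{\beta m}.$$

Thus $(\gamma+t+1)^{\beta m}e_t$ is nonincreasing for $t\ge t_0$. For $1\le t\le t_0$ it is at most $2\lambda_1(\gamma+\beta L+2)^{\beta m}$. $\square$

## B Non-asymptotic bounds for the score and the design

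**Lemma B.1** (Conditional tail of the score). *Let the weights be any measurable functions of $\mathcal D$, and put $V:=s^2n^{-2}\sum_iw_i^2\|\mathbf x_i\|^2$. For every $t>0$,*

$$\mathbb P\big(\|\mathbf g\|^2>4Vt\ \big|\ \mathcal D\big)\le\sqrt2\,e^{-t}.$$

*Proof.* All expectations in this proof are conditional on $\mathcal D$. For real $\theta$,

$$\mathbb Ee^{\theta r_i}\le e^{s^2\theta^2/2}.\tag{7}$$

For continuous outcomes this is an equality. For binary outcomes, the logarithm of the left side is $b(z_i+\theta)-b(z_i)-\theta b'(z_i)$, which is at most $\theta^2/8$ because $b''\le1/4$.

Discard the indices with $w_i\boldsymbol\phi_i=0$. If none remain, then $\mathbf g=0$ and we are done. Let $\mathbf Z$ be an independent standard Gaussian vector in $\mathbb R^{p(K-1)}$, and set

$$Z_i:=\frac{\langle\mathbf Z,\boldsymbol\phi_i\rangle}{\|\boldsymbol\phi_i\|},\qquad q_i:=\frac{s^2w_i^2\|\mathbf x_i\|^2}{n^2V}.$$

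Each $Z_i$ is standard normal, and $\sum_iq_i=1$. Then

$$\mathbb E\exp\Big(\frac{\|\mathbf g\|^2}{4V}\Big)=\mathbb E\exp\Big(\frac{\langle\mathbf Z,\mathbf g\rangle}{\sqrt{2V}}\Big)\le\mathbb E\exp\Big(\sum_iq_i\frac{Z_i^2}{4}\Big)\le\sum_iq_i\,\mathbb Ee^{Z_i^2/4}=\sqrt2.$$

The first equality follows by integrating over $\mathbf Z$. The first inequality applies (7) to the independent residuals with $\mathbf Z$ fixed. The second is convexity of the exponential. Markov's inequality finishes the proof. $\square$

**Lemma B.2** (Two design averages). *Under (2) and (3),*

$$\mathbb P\Big(V>\frac{2s^2\tau^2p}{n}\Big)\le\sqrt{\frac2n},\qquad\mathbb E\|\boldsymbol\Psi-\mathbb E\boldsymbol\Psi\|^2\le\frac{(pR\tau)^2}{n}.$$

*Proof.* The variables $\xi_i:=w_i^2\|\mathbf x_i\|^2/(p\tau^2)$ are i.i.d. with $\mathbb E\xi_i^{3/2}\le1$, so $\mathbb E\xi_i\le1$. The first event is $\{\sum_i\xi_i>2n\}$, and on it $S:=\sum_i\min\{\xi_i,2n\}\ge2n$. Now $\mathbb ES\le n$. Also $\operatorname{Var}S\le n\sqrt{2n}$, because $\min\{\xi,2n\}^2\le\sqrt{2n}\,\xi^{3/2}$. Chebyshev's inequality gives $\mathbb P(S\ge2n)\le\sqrt{2/n}$.

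For the second bound, $\boldsymbol\Psi$ is an average of i.i.d. matrices of Frobenius norm $w_i\|\mathbf x_i\|^2$. Therefore

$$\mathbb E\|\boldsymbol\Psi-\mathbb E\boldsymbol\Psi\|^2\le\frac{\mathbb E[w_1^2\|\mathbf x_1\|^4]}{n}\le\frac{pR^2\cdot p\tau^2\,\mathbb E\xi_1}{n}\le\frac{(pR\tau)^2}{n}.\qquad\square$$

## C Proof of Theorem 3.5

***Proof of Theorem 3.5.*** Put $\ell:=\log(5/\varepsilon)>1$ and consider the three inequalities

$$V\le\frac{2s^2\tau^2p}{n},\qquad\|\boldsymbol\Psi-\mathbb E\boldsymbol\Psi\|\le\frac\mu2,\qquad\|\mathbf g\|^2\le4V\ell.$$

By Lemmas B.1 and B.2, Chebyshev's inequality and condition (i), the probability that at least one fails is at most

$$\sqrt{\frac2n}+\frac{4(pR\tau)^2}{n\mu^2}+\frac{\sqrt2\,\varepsilon}{5}\le\Big(\frac13+\frac13+\frac{\sqrt2}{5}\Big)\varepsilon<0.95\,\varepsilon.\tag{8}$$

Suppose all three hold. The Frobenius norm dominates the operator norm and $\alpha^-\le1$, so the second inequality gives $\alpha^-\lambda_{\min}(\boldsymbol\Psi)+\lambda_2\ge\mu/2$. This quantity is also at least $\mu_0$. Hence Theorem 3.3 applies with $m=\max\{\mu_0,\mu/2\}$.

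The first and third inequalities give $\|\mathbf g\|\le2\sqrt2\,s\tau\sqrt{p\ell/n}$. By Theorem 3.3(i),

$$\|\widehat{\mathbf B}-\mathbf B_\star\|\le\frac{4\sqrt2\,s\tau\sqrt{p\ell/n}+2\lambda_2\|\mathbf B_\star\|}{\mu}.$$

Under condition (ii), parts (ii) and (iii) of Theorem 3.3, together with $\rho\le e^{-(1-\rho)}$, give

$$\|\mathbf B_T-\widehat{\mathbf B}\|\le\frac{2\lambda_1}{Q}\le\frac{s\tau\sqrt{p/n}}{\mu}.$$

Adding the two bounds proves (4), since $\ell>1$ and $4\sqrt2+1<7$. $\square$

## D Other conventions for weights and stepsizes

This section is not used in the proof above. Write $M_k:=n^{-1}\sum_iw_i^k$. Cauchy–Schwarz gives $M_2^2\le M_1M_3$, and so

$$\frac{n}{N_w}=\frac{M_3^2}{M_2^3}\ge\Big(\frac{M_3}{M_1^3}\Big)^{1/2}\ge\frac{M_2}{M_1^2}.\tag{9}$$

***Proof of Corollary 3.6.*** Here $M_1=1$, so (2) and (9) give $V\le s^2pR^2/N_w$. Apply Lemma B.1 with $t=\log(2/\varepsilon)$. Then apply Theorem 3.3(i) to the given design, with $\lambda^\pm$ the extreme eigenvalues of $\boldsymbol\Psi$ and $m=\widehat\mu$. $\square$

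**Weights Rescaled to Sum to $n$.** In [7] the weights are both values of a fixed function and normalized to sum to $n$. This can be read as using $\tilde w_i:=w_i/M_1$, where $\mathbb Ew_1=1$; set $\tilde w_i:=1$ if $M_1=0$. We check that the theorem also holds under this reading.

The skewness condition in [7, Assumption 3.4] says that $n/N_w=O(1)$. Even if this holds only in probability, (9) and the strong law of large numbers force $\mathbb Ew_1^3<\infty$. Let $\tau_0:=R(\mathbb Ew_1^3)^{1/3}$ and $\tau:=2\tau_0$. Theorem 3.3 and Lemma B.1 apply unchanged, so only Lemma B.2 needs attention.

We have $\tilde w_i\le2w_i$ unless $M_1<1/2$, an event of probability at most $4\mathbb Ew_1^2/n$. The first bound of Lemma B.2 therefore holds for the rescaled weights with this extra failure probability.

Their design matrix $\widetilde{\boldsymbol\Psi}$ satisfies $\boldsymbol\Psi=M_1\widetilde{\boldsymbol\Psi}$ and $\|\widetilde{\boldsymbol\Psi}\|\le pR^2$. Writing $\|\cdot\|_{L^2}$ for the root mean square norm,

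$$\|\widetilde{\boldsymbol\Psi}-\mathbb E\widetilde{\boldsymbol\Psi}\|_{L^2}\le\|\widetilde{\boldsymbol\Psi}-\mathbb E\boldsymbol\Psi\|_{L^2}\le pR^2\|M_1-1\|_{L^2}+\frac{pR\tau_0}{\sqrt n}\le\frac{pR\tau}{\sqrt n}.$$

This is the second bound. If $C_1$ is enlarged to at least $80\,\mathbb Ew_1^2$, the extra failure probability is at most $0.05\,\varepsilon$, for which (8) leaves room. Thus (4) holds for the rescaled weights, with $\mu$ computed from $\mathbb E\widetilde{\boldsymbol\Psi}$.

**Stepsizes Based on the Population Spectrum.** Let $\bar L:=\alpha^+\lambda_{\max}(\mathbb E\boldsymbol\Psi)+\lambda_2$, and suppose only that $\eta<2/\bar L$ or that $\beta>1/(2\mu)$. Choose $\delta\in(0,\mu/2]$ with $\eta<2/(\bar L+\delta)$ or $\beta(\mu-\delta)\ge1/2$, respectively.

On the event $\|\boldsymbol\Psi-\mathbb E\boldsymbol\Psi\|\le\delta$, identity (5) holds with $m=\mu-\delta$ and $L=\bar L+\delta$. With these values and $C_1=\max\{18,\ 3(pR\tau/\delta)^2\}$, the proof in Appendix C gives (4) after $O(\log n)$ or $O(n)$ iterations, respectively. This version does not need Assumption 3.1.
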